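\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bX}{\overline{X}}
\newcommand{\bY}{\overline{Y}}

\title{A Short Proof of the Importance Sampling Bound\\ for the Variational Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a variational autoencoder yields only a lower bound on the evidence. Struski, Mazur, Batorski, Spurek and Tabor bounded the missing amount, the variational gap, by $\log\E(\bY_k/\bX_k)$, where $\bX_k$ and $\bY_k$ are independent means of $k$ importance weights. They showed that this bound decreases with $k$ and tends to zero when the weights lie in a compact subinterval of $(0,\infty)$. We prove their theorem with one displayed inequality for each of its three assertions. The bound is the inequality between harmonic and geometric means. Monotonicity and convergence both come from the fact that one of $k+1$ i.i.d.\ positive summands makes up, on average, $1/(k+1)$ of their sum. The proof uses no optimization and no limit theorem, and it gives an explicit rate. A few more lines replace compactness by a necessary and sufficient condition.
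\end{abstract}

\section{INTRODUCTION}

Latent variable models are usually fitted by maximizing $\E\log X$ for a positive random variable $X$, although the quantity of interest is $\log\E X$. The price of this substitution is
\begin{equation}\label{eq:gap}
\text{variational gap}=\log\E X-\E\log X .
\end{equation}
For instance, if $X$ equals $1$ or $4$ with equal probabilities, its arithmetic mean is $5/2$ and its geometric mean is $2$, so the gap is $\log(5/4)$.

The standard example is the variational autoencoder (VAE) \citep{kingma,rezende}. There $X=p(x|z)p(z)/q(z|x)$ with $z\sim q(\cdot|x)$, and the two terms in \eqref{eq:gap} are the evidence $\log p(x)$ and its lower bound, the ELBO. \citet{burda} tightened the lower bound by replacing $X$ with the mean $\bX_k$ of $k$ independent copies. \citet{struski} added an upper bound built from a second, independent mean $\bY_k$:
\begin{equation}\label{eq:sandwich}
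\E\log\bX_k\;\le\;\log\E X\;\le\;\E\log\bX_k+\log\E\frac{\bY_k}{\bX_k}.
\end{equation}
Their Theorem~5 consists of \eqref{eq:sandwich} and two further assertions: the last term is nonincreasing in $k$, and it tends to $0$ if $X$ takes values in a compact subinterval of $(0,\infty)$. We call it the main theorem, since their derivation culminates in it and their experiments rest on it. The original proof passes through eight auxiliary statements, two optimizations and the strong law of large numbers. Table~\ref{tab} compares it, and the shortest alternatives we know, with the proof given here.

\begin{table}[ht]
\centering\small
\caption{Ingredients of proofs of the main theorem. The two middle routes concern only the behavior in $k$. Appendix~\ref{app:other} gives details.}\label{tab}
\begin{tabular}{@{}p{3cm}p{3.2cm}p{4.2cm}p{4.2cm}@{}}
\toprule
ROUTE & UPPER BOUND & MONOTONICITY & LIMIT\\
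\midrule
Struski et al. & five statements,\newline two optimizations & Jensen over\newline leave-one-out means & strong law,\newline bounded convergence\\[2pt]
Laplace transform & -- & integral representation,\newline power means & pointwise limit,\newline dominated convergence\\[2pt]
Conditioning & -- & reverse martingale,\newline conditional Jensen & second-order identity,\newline variance of the mean\\[2pt]
This paper & Jensen & identity \eqref{eq:share}, Chebyshev & identity \eqref{eq:share}\\
\bottomrule
\end{tabular}
\end{table}

This paper does three things:
\begin{itemize}
\item it proves the main theorem in a few lines, with the explicit rate $(b/a-1)/(k+1)$ for weights in $[a,b]$ (Theorem~\ref{th:main});
\item it proves the additive bounds of \citet[Theorems~3 and~4, Corollary~4]{struski} directly, as complements to the main theorem, which no longer depends on them (Theorem~\ref{th:additive});
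\item it extends the same argument to every integrable weight for which the convergence is true (Theorem~\ref{th:general}), including those of Gaussian VAEs (Corollary~\ref{cor:vae}).
\end{itemize}

\section{RELATED WORK}

Upper bounds on the evidence that precede \eqref{eq:sandwich} include those of \citet{dieng} and \citet{masrani}. Among later papers, \citet{mazur} obtain higher-order bounds from Taylor's formula. They point out that compact support is unrealistic in applications, and they support convergence beyond that case empirically. \citet{ivanov} recall the original derivation of \eqref{eq:sandwich} and propose an upper bound based on a tangent to the logarithm. That tangent inequality was used earlier for log-partition functions by \citet{poole}, and it is the whole content of our Section~\ref{sec:additive}.

The behavior of $\E f(\bX_k)$ in $k$ has a longer history. Monotonicity for $f=\log$ was proved by \citet{burda}, and \citet{mattei} trace the general concave case to \citet{marshall}. The results closest to ours concern negative moments of sample means. \citet[Proposition~5]{daudel} use Laplace transforms to show that these moments decrease, and they characterize when the moments are eventually finite. \citet[Proposition~15 of the arXiv version]{creutzig} prove their convergence under a power bound on $\PP(X<t)$ near zero, using the weak law of large numbers and tail estimates. Theorem~\ref{th:general} can be deduced from these two papers, so we offer only a short proof of it.

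Our tools are classical. They are the inequalities between means and Chebyshev's inequality for monotone functions \citep[Chapter~II]{hlp}, and the symmetry identity \eqref{eq:share}, a well-known exercise \citep[problems to Chapter~IX]{feller}. The factorization $\E(Y/X)=\E X\,\E(1/X)$ already appears in the examples of \citet{struski} and in \citet{mazur}. What we have not seen elsewhere is the derivation of both monotonicity and convergence from \eqref{eq:share}, in \eqref{eq:mono}, \eqref{eq:rate} and \eqref{eq:double}.

\section{THEORETICAL STUDY}

The first subsection bounds the gap of a single random variable. The second applies this to sample means and completes the proof of the main theorem. The remaining two are complements: the third treats the additive bounds, and the fourth removes the assumption of compact support.

Throughout, $X$ is a positive random variable with finite mean $m=\E X$, and $X,X_1,X_2,\dots$, $Y,Y_1,Y_2,\dots$ are independent and identically distributed. Expectations of nonnegative variables may be infinite. Since $\log t\le t$, the value $\E\log X$ is well defined in $[-\infty,\infty)$.

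\subsection{Variational Gap}

The gap is the logarithm of the ratio of the arithmetic mean to the geometric mean. Replacing the geometric mean by the smaller harmonic mean gives the upper bound.

\begin{proposition}\label{pr:gap}
The variational gap satisfies $0\le\log m-\E\log X\le\log\E(Y/X)$.
\end{proposition}

\begin{proof}
Let $Z=m/X$. The gap is $\E\log Z$, while $\E(1/Z)=1$ and, by independence, $\E Z=\E(Y/X)$. Jensen's inequality for $1/Z$ and for $Z$ gives
\begin{equation}\label{eq:means}
0=-\log\E(1/Z)\le\E\log Z\le\log\E Z .\qedhere
\end{equation}
\end{proof}

\begin{remark}\label{rem:gamma}
We borrow the running example of \citet{struski}. If $X$ has a Gamma distribution with shape $\alpha$, then $\E(Y/X)=\alpha/(\alpha-1)$ for $\alpha>1$, and $\E(Y/X)=\infty$ otherwise. A single sample may therefore give no information, which is the reason for averaging.
\end{remark}

\subsection{Reducing Variational Gap}

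Write $S_k=X_1+\dots+X_k$, $\bX_k=S_k/k$ and $\bY_k=(Y_1+\dots+Y_k)/k$. By independence,
\begin{equation}\label{eq:r}
r_k:=\E\frac{\bY_k}{\bX_k}=mk\,\E\frac1{S_k}=\E\frac{kX_{k+1}}{S_k}.
\end{equation}
The $k+1$ fractions $X_i/S_{k+1}$ have the same distribution and add up to $1$. Hence
\begin{equation}\label{eq:share}
\E\frac{X_{k+1}}{S_{k+1}}=\frac1{k+1},\qquad\text{equivalently}\qquad \E\frac{S_k}{S_{k+1}}=\frac{k}{k+1}.
\end{equation}

We also use Chebyshev's inequality: $\E[\varphi(S)\psi(S)]\le\E\varphi(S)\,\E\psi(S)$ whenever $\varphi\ge0$ is nonincreasing and $\psi\ge0$ is nondecreasing. To check it, take an independent copy $S'$ of $S$, expand $(\varphi(S)-\varphi(S'))(\psi(S)-\psi(S'))\le0$, move the two cross terms to the right, and take expectations. All terms are then nonnegative, so no integrability is needed.

\begin{theorem}[Theorem~5 of \citealp{struski}, with a rate]\label{th:main}
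For every $k\ge1$:
\begin{itemize}
\item[(a)] $0\le\log m-\E\log\bX_k\le\log r_k$;
\item[(b)] $r_{k+1}\le r_k$;
\item[(c)] if $0<a\le X\le b<\infty$ almost surely, then $0\le\log r_k\le\dfrac{b/a-1}{k+1}$, so $\log r_k\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) This is Proposition~\ref{pr:gap} for the variable $\bX_k$, whose mean is $m$.

(b) Apply Chebyshev's inequality to $S=S_k$ with $\varphi(s)=1/s$ and $\psi(s)=s/(s+x)$, where $x>0$. Then average over $x$ with respect to the law of $X_{k+1}$, which is independent of $S_k$. By \eqref{eq:share},
\begin{equation}\label{eq:mono}
\E\frac1{S_{k+1}}=\E\left(\frac1{S_k}\cdot\frac{S_k}{S_{k+1}}\right)\le\E\frac1{S_k}\cdot\E\frac{S_k}{S_{k+1}}=\frac{k}{k+1}\,\E\frac1{S_k}.
\end{equation}
Multiplying by $m(k+1)$ gives $r_{k+1}\le r_k$.

(c) We have $kS_{k+1}/S_k=k+X_{k+1}/\bX_k\le k+b/a$. By \eqref{eq:r} and \eqref{eq:share},
\begin{equation}\label{eq:rate}
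r_k=\E\left(\frac{kS_{k+1}}{S_k}\cdot\frac{X_{k+1}}{S_{k+1}}\right)\le\frac{k+b/a}{k+1}.
\end{equation}
Finally, $0\le\log r_k\le r_k-1$, where the first inequality comes from (a).
\end{proof}

\begin{remark}
Part (a) is \eqref{eq:sandwich}, arranged so that it also makes sense when $r_k=\infty$. Parts (a) and (b) need no condition on the support. Part (b) cannot be strict in general, because $r_k=1$ for constant $X$. It is strict whenever $X$ is nonconstant and $r_k<\infty$: the functions $\varphi$ and $\psi$ above are strictly monotone, and $S\ne S'$ with positive probability.
\end{remark}

\subsection{Additive Bounds for Variational Gap}\label{sec:additive}

A bound that is a single expectation can be estimated without bias from mini-batches. \citet{struski} give two families of such bounds in their Theorems~3 and~4, and identify the best constant in their Corollary~4. All of these follow from
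\begin{equation}\label{eq:tangent}
\log u\le c-1+e^{-c}u\qquad(u>0,\ c\in\R),
\end{equation}
which is $\log t\le t-1$ at $t=e^{-c}u$. Equality holds exactly when $c=\log u$.

\begin{theorem}\label{th:additive}
For every $k\ge1$ and $C\in\R$,
\begin{equation}\label{eq:C}
0\le\log m-\E\log\bX_k\le C-1+e^{-C}r_k .
\end{equation}
If $r_k<\infty$, the right side is smallest at $C=\log r_k$, where it equals $\log r_k$. Moreover,
\begin{equation}\label{eq:g}
\log m\le\E\bigl(g(X)+Ye^{-g(X)-1}\bigr)
\end{equation}
for every measurable $g\colon(0,\infty)\to\R$ for which this expectation is defined.
\end{theorem}

\begin{proof}
If $r_k=\infty$, the upper bound in \eqref{eq:C} is trivial. Otherwise combine Theorem~\ref{th:main}(a) with \eqref{eq:tangent} for $u=r_k$ and $c=C$. The equality case gives the minimizer. Next, \eqref{eq:tangent} for $u=m$ and $c=g(x)+1$ reads $\log m\le\E(g(x)+Ye^{-g(x)-1})$. Integrating in $x$ with respect to the law of $X$ gives \eqref{eq:g}.
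\end{proof}

\subsection{Tightness of Estimations}

In the Gamma example, $\bX_k$ has shape $k\alpha$, so $r_k=k\alpha/(k\alpha-1)$ once $k\alpha>1$. Thus $r_k\to1$ without compact support, as \citet{struski} observed. The equality in \eqref{eq:rate} explains this: the bound tends to zero as soon as it is ever finite.

\begin{theorem}\label{th:general}
The following conditions are equivalent:
\begin{itemize}
\item[(i)] $\log r_k\to0$;
\item[(ii)] $r_j<\infty$ for some $j$;
\item[(iii)] $\E X^{-\varepsilon}<\infty$ for some $\varepsilon>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). The equivalence of (ii) and (iii) is known, and Appendix~\ref{app:proofs} proves it. Assume (ii). The equality in \eqref{eq:rate} holds for every $X$, and together with \eqref{eq:share} it gives
\[
r_n=\frac{n}{n+1}+n\,\E\left(\frac1{S_n}\cdot\frac{X_{n+1}^2}{S_{n+1}}\right).
\]
Take $n=2k$, and use $S_{2k}\ge X_1+\dots+X_k$ in the first factor and $S_{2k+1}\ge X_{k+1}+\dots+X_{2k+1}$ in the second. The two factors become independent, so
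\begin{equation}\label{eq:double}
1\le r_{2k}\le1+\frac{2r_k}{m}\,\eta_k,\qquad\text{where }\ \eta_k=\E\frac{X_{k+1}^2}{S_{k+1}}.
\end{equation}
For any $M>0$, split $\eta_k$ according to whether $X_{k+1}\le M$. Using \eqref{eq:share} on the first part and $X_{k+1}\le S_{k+1}$ on the second, we get
\[
\eta_k\le\frac{M}{k+1}+\E\bigl(X\mathbf 1_{\{X>M\}}\bigr).
\]
Letting $k\to\infty$ and then $M\to\infty$ shows that $\eta_k\to0$. By Theorem~\ref{th:main}(b), $r_k\le r_j$ for $k\ge j$, so \eqref{eq:double} yields $r_{2k}\to1$. Monotonicity then gives (i).
\end{proof}

\section{APPLICATION TO VAE}

Fix a data point $x\in\R^N$. Consider the prior $p(z)=\mathcal N(z;0,I_d)$, a nondegenerate Gaussian encoder $q(z|x)$, and a decoder $p(x|z)=\mathcal N(x;D(z),\sigma^2I_N)$ with $D$ Lipschitz. A feedforward network with ReLU, leaky ReLU or sigmoid activations is such a map. Let
\[
X=\frac{p(x|z)p(z)}{q(z|x)},\qquad z\sim q(\cdot|x).
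\]
Then $m=p(x)<\infty$, and $\E\log\bX_k$ is the importance weighted bound $\text{IW-ELBO}_k$.

Compact support is a severe restriction here. If $D$ is bounded, then $\log X$ differs by a bounded function from the polynomial $\log p(z)-\log q(z|x)$. It is therefore bounded only when the encoder equals the prior. Theorem~\ref{th:general}, by contrast, always applies.

\begin{corollary}\label{cor:vae}
For this model, $r_k$ is finite for all large $k$, and both $\text{\upshape IW-ELBO}_k$ and $\text{\upshape IW-ELBO}_k+\log r_k$ converge to $\log p(x)$.
\end{corollary}

\begin{proof}
The density $q(\cdot|x)$ is bounded and $D$ grows at most linearly. Hence, for some $A>0$,
\[
-\log X=\log q(z|x)-\log p(x|z)-\log p(z)\le A(1+\|z\|^2).
\]
Since $z$ is Gaussian, $\E X^{-\varepsilon}\le\E\exp(\varepsilon A(1+\|z\|^2))<\infty$ for small $\varepsilon>0$. Now apply Theorems~\ref{th:general} and~\ref{th:main}(a).
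\end{proof}

\section{CONCLUSION}

The main theorem of \citet{struski} reduces to the three displays \eqref{eq:means}, \eqref{eq:mono} and \eqref{eq:rate}. The first compares classical means. The other two multiply and divide by a partial sum and then use the same symmetry identity. That identity also gives convergence for unbounded weights, under a condition that cannot be weakened.

\paragraph{Limitation} The contribution is a simpler proof, and the bounds themselves belong to \citet{struski}. Their auxiliary statements for general concave functions and their results on the midpoint of the interval are neither used nor reproved here. The constant in Theorem~\ref{th:main}(c) is not optimized. All results concern exact expectations, so they do not certify Monte Carlo estimates of $\log r_k$, and we report no experiments.

\paragraph{Societal Impact} The work is purely mathematical, and we expect no direct effect on society.

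\appendix

\section{MISSING PROOFS}\label{app:proofs}

It remains to show that conditions (ii) and (iii) of Theorem~\ref{th:general} are equivalent; compare \citet[Proposition~5]{daudel}. This is not needed for Theorems~\ref{th:main} and~\ref{th:additive}.

\begin{proof}
Assume (iii) and choose an integer $j\ge1/\varepsilon$. The inequality between arithmetic and geometric means and independence give
\[
\frac{r_j}{m}=\E\frac1{\bX_j}\le\bigl(\E X^{-1/j}\bigr)^j\le\bigl(1+\E X^{-\varepsilon}\bigr)^j<\infty .
\]
Conversely, assume (ii). By independence and Markov's inequality for $1/\bX_j$,
\[
\PP(X\le t)^j\le\PP(\bX_j\le t)\le t\,r_j/m\qquad(t>0).
\]
With $\varepsilon=1/(2j)$ and $t=u^{-2j}$, this becomes $\PP(X^{-\varepsilon}\ge u)\le(r_j/m)^{1/j}u^{-2}$. The right side is integrable over $[1,\infty)$, so $\E X^{-\varepsilon}<\infty$.
\end{proof}

\section{OTHER PROOFS}\label{app:other}

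The routes in Table~\ref{tab} are outlined here for comparison only.

\paragraph{Original Proof} In the numbering of \citet{struski}, Proposition~1 integrates a pointwise inequality involving two free functions. Lemma~1 eliminates one of them by a maximization, which gives Theorem~3. Theorem~4 restricts the other to a one-parameter family, and Corollary~4 minimizes over the parameter. For the main theorem, \eqref{eq:means} replaces these five steps. The behavior in $k$ comes from their Theorem~2 and Corollaries~2 and~3, which use leave-one-out means, the strong law of large numbers and bounded convergence. Displays \eqref{eq:mono} and \eqref{eq:rate} replace these.

\paragraph{Laplace Transform} The method of \citet{daudel} leads to
\[
r_k=m\int_0^\infty\bigl(\E e^{-tX/k}\bigr)^k\,dt .
\]
The power mean inequality shows that the integrand decreases in $k$. To finish, one identifies its pointwise limit as $e^{-mt}$ and passes to the limit under the integral. This route also covers unbounded weights, but it needs the integral representation and both limit arguments even for compact support.

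\paragraph{Conditioning} A textbook route first establishes $\bX_{k+1}=\E(\bX_k\mid S_{k+1})$ and obtains monotonicity from the conditional Jensen inequality. For the limit, it can avoid the law of large numbers by combining the identity $r_k-1=\E[(\bX_k-m)^2/(m\bX_k)]$ with $\operatorname{Var}\bX_k=\operatorname{Var}X/k$. This is the nearest competitor in length. It uses separate mechanisms for the two assertions, and the second requires a finite variance. Our proof draws both assertions from the unconditional identity \eqref{eq:share} and never uses a second moment.

\end{document}
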